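# Beyond Polynomial Filters: Worst-Case Optimal Depth for Computing Graph Diffusion at Every Node

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph equilibrium that averages over walks of length $m$ can be approximated in about $m$ message-passing steps. On undirected graphs, classical acceleration reduces this to $\sqrt m$ in Euclidean norm, but its guarantee at an individual node weakens with graph size. We introduce a constant-width nonlinear recurrence in which each node adapts its own friction. For any row-stochastic propagation matrix and node inputs of norm at most one, it computes restart diffusion to error $\varepsilon$ at every node in $O(\sqrt{m(1+S)}\log(1/\varepsilon))$ exact-arithmetic steps, where $S$ bounds the irreversibility of the stopped walk. This bound is worst-case optimal in all three parameters, and it extends to contractive implicit layers with symmetric channel weights and proximal activations. For simple random walk on bounded-degree graphs with expected influence distance at most $R$, the depth at fixed accuracy is $O(\sqrt{mR})$. For $\log m\lesssim R\le m$, we prove a matching lower bound for all message-passing networks without node identifiers or positional encodings. Finally, we construct an infinite, regular, diffusive graph on which the optimal depth of these networks is $\Theta(R^{3/2})$, while polynomial filters need degree $\Theta(R^2)$.

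## 1 Introduction

How many local updates does a graph neural network (GNN) need to use information at distance $R$ correctly? Its receptive field gives a lower bound of $R$. Bianchi (2026) shows that repeated nonnegative averaging needs order $R^2$ updates on diffusive graphs, whereas a signed Chebyshev filter approximates the same equilibrium with order $R$. The second result is in spectral norm, and that work notes that it does not establish convergence of the influence profile. Its experiments also show that a small aggregate error can conceal the loss of distant interactions.

This leaves open the cost of being accurate at each node and for every bounded input. A Euclidean bound gives such a guarantee only after paying for the size of the graph, and gives none on an infinite graph. Plain iteration has a size-independent guarantee but is not accelerated. We determine the worst-case cost. On bounded-degree diffusive graphs it is $R^{3/2}$, and polynomial filters cannot attain it.

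Our contributions are:

1. **Acceleration at every node, independent of graph size.** An explicit constant-width recurrence computes restart diffusion, and contractive implicit layers with symmetric channel weights and proximal activations, on any finite or countable graph. Its depth depends on the walk length and on the irreversibility of the stopped walk. The dependence is optimal in the worst case.
2. **A tight law linking range to depth.** For simple random walk on bounded-degree graphs, the worst-case depth at fixed accuracy is the geometric mean of walk length and range, once the range is at least logarithmic in the walk length. The lower bound allows arbitrary width and nonlinearities, but no identifiers or positional encodings.
3. **A separation from all polynomial filters.** On one infinite diffusive graph, the required support radius, message-passing depth, and polynomial degree are $R$, $\Theta(R^{3/2})$, and $\Theta(R^2)$. Nonlinearity therefore saves a polynomial factor even when the target is linear.

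## 2 From Realized Range to Required Depth

**Equilibrium layers.** Let $\mathcal G$ be a finite or countable graph with node set $\mathcal V$ and distance $d$. Let $\mathbf P$ be row-stochastic, with $P_{uz}=0$ when $d(u,z)>1$. We assume reversibility only where stated. Fix $\beta\in(0,1)$ and write $m=1/(1-\beta)$ for the walk length. An input assigns a vector $x(u)\in\mathbb R^F$ of Euclidean norm $|x(u)|\le1$ to each node. The target solves

$$
y^\star(u)=\sigma\big(\Lambda y^\star(u)\big),\qquad
\Lambda y(u)=\beta\sum_zP_{uz}\mathbf Wy(z)+(1-\beta)x(u). \tag{1}
$$

Here $\mathbf W$ is symmetric with $\|\mathbf W\|_2\le1$. The activation is *proximal*:

$$
\sigma(\xi)=\arg\min_y\{\phi(y)+\tfrac12|y-\xi|^2\}
$$

for a closed convex $\phi:\mathbb R^F\to[0,\infty]$ with $\phi(0)=0$. Every coordinate-wise nondecreasing 1-Lipschitz activation that fixes zero qualifies, including ReLU and tanh (Combettes and Pesquet, 2020). By contraction, (1) has a unique bounded solution, and $|y^\star(u)|\le1$.

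*Restart diffusion* is the case $F=1$, $\mathbf W=1$, $\phi=0$. Then $y^\star=\mathbf R_\beta x$, with $\mathbf R_\beta=(1-\beta)(\mathbf I-\beta\mathbf P)^{-1}$.

**Networks and uniform error.** A *message-passing network* of depth $T$ starts from the states $x(u)$. In each of $T$ layers, a node updates its state from its own state and the multiset of its neighbors' states, paired with the weights $P_{uz}$. The state spaces, updates, and readout are arbitrary and may be tailored to $\mathcal G$ and $m$. All nodes use the same functions and receive no identifiers or positional encodings.

The *uniform error* of an output $\widehat y$ is $\sup_x\sup_v|\widehat y(v)-y^\star(v)|$. For a linear filter $\mathbf K$ approximating restart diffusion, it equals $\sup_v\sum_u|K_{vu}-(\mathbf R_\beta)_{vu}|$, the total error in the influence on one node.

**Influence and range.** Let $w_v(u)=(\mathbf R_\beta)_{vu}$. This is the endpoint distribution of the $\mathbf P$-walk $(Z_t)$ started at $v$ and stopped with probability $1-\beta$ before each step. Following Bianchi (2026), the range $R_q(v)$ is the least radius containing a fraction $q$ of this influence. The expected influence distance and influence entropy are

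$$
\bar R_v=\sum_uw_v(u)\,d(v,u),\qquad H_v=-\sum_uw_v(u)\log w_v(u).
$$

A network with uniform error $\varepsilon$ for restart diffusion reproduces the cumulative distance profile to within $\varepsilon$ when given indicators of balls as inputs.

A graph has *walk dimension* $d_w$ if each fixed quantile of $d(v,Z_t)$ is $\Theta(t^{1/d_w})$ as $t\to\infty$, uniformly in $v$. In that case $R_q(v)=\Theta(m^{1/d_w})$ uniformly in $v$ (Bianchi, 2026, Theorem 3 and the proof of Corollary 2). The graph is *diffusive* if $d_w=2$.

**Irreversibility.** The stopped walk moves from $u$ to $z$ an expected $m\,\nu(u,z)$ times, where $\nu(u,z)=\beta w_v(u)P_{uz}$. We define

$$
S_v=m\sum_{(u,z):\ \nu(u,z)>\nu(z,u)}\frac{\big(\nu(u,z)-\nu(z,u)\big)^2}{\nu(u,z)}. \tag{2}
$$

This quantity is small when the walk uses most edges about equally often in both directions. Since $\nu$ has total mass $\beta$, we always have $1+S_v\le m$.

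## 3 Why Local Friction Attains the Optimal Depth

We first describe the recurrence and its guarantee, then express the guarantee in terms of range and give the lower bounds. All proofs are in Appendix A.

### 3.1 Each node can set its own friction

Each node measures its disagreement with its neighbors through the nonnegative quadratic form

$$
\Gamma f(u)=\frac{|f(u)|^2}{m}+\beta\sum_zP_{uz}\Big(|f(u)|^2+|f(z)|^2-2f(u)\cdot\mathbf Wf(z)\Big).
$$

A *stage* has a starting field $y_0$, a radius $\rho$, a length $T$, and a gain $c$. Set $\alpha=cT/m$, $\gamma_0\equiv\alpha$, and $y_{-1}=y_0$. For $t=0,\dots,T-1$, every node computes

$$
\begin{aligned}
\widehat\gamma_t&=\gamma_t+c\rho^{-2}\,\Gamma(y_t-y_0),\\
\xi_t&=y_{t-1}+\frac{y_t+\Lambda y_t-2y_{t-1}}{1+\widehat\gamma_t},\\
y_{t+1}&=\operatorname*{arg\,min}_{y:\ |y-y_0|\le\rho}\Big\{\phi(y)+\frac{1+\widehat\gamma_t}{2}|y-\xi_t|^2\Big\},\\
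\gamma_{t+1}&=\widehat\gamma_t\Big(1+\frac{|y_{t+1}-y_{t-1}|^2}{\alpha\rho^2}\Big).
\end{aligned} \tag{3}
$$

The stage returns $\bar y=\frac1T\sum_{t=0}^{T-1}y_t$.

The second line is a momentum step with friction $\widehat\gamma_t$. For restart diffusion, the third line is just clipping to an interval. Friction grows additively with local disagreement and multiplicatively with motion. Each step is one message-passing layer, which averages $2F+1$ numbers with weights $\mathbf P$. A node stores $5F+1$ numbers.

**Theorem 1 (Node-wise acceleration).** *Consider the equilibrium (1), with any row-stochastic $\mathbf P$, and run (3) in exact arithmetic.*

*(a) Let $0<\varepsilon\le1$ and $c=\varepsilon^2/800$. One stage with $y_0=0$ and $\rho=1$ satisfies $|\bar y(v)-y^\star(v)|\le\varepsilon$ for every input, at every node $v$ such that*

$$
T\ge c^{-3/2}\sqrt{m(1+S_v)}.
$$

*(b) Suppose $S_v\le S$ for all $v$. Let $c=1/3200$ and $T=\lceil c^{-3/2}\sqrt{m(1+S)}\rceil$. Starting from zero, run successive stages with radii $1,\frac12,\frac14,\dots$, each from the preceding output. After $j$ stages, the uniform error is at most $2^{-j}$. Hence uniform error $\varepsilon\le\frac12$ is attained at depth*

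$$
O\Big(\sqrt{m(1+S)}\,\log\frac1\varepsilon\Big), \tag{4}
$$

*with an absolute implied constant.*

In part (a), the recurrence does not know $S_v$, and the guarantee at $v$ needs no assumption on $S_u$ for other nodes $u$. The order in (4) is never worse than that of plain iteration.

The proof weights each node by its influence on $v$. Propagation is not symmetric under these weights, so momentum can carry energy inward from remote regions. The two friction updates bound the energy passing through a node by a multiple of the square root of its final friction. The total inflow is then controlled by $S_v$.

**Proposition 1 (Optimality in all three parameters).** *For $2\le S\le m/2$, there is a nearest-neighbor matrix $\mathbf P$ on $\mathbb Z$ with $S_v\le S$ for all $v$, such that any network computing restart diffusion to uniform error $\varepsilon$ has depth*

$$
T\ge\tfrac14\sqrt{mS}\,\log\frac1{2\varepsilon}-1.
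$$

### 3.2 Range controls irreversibility

On an undirected graph, the walk can favor one direction of its edges only by spreading out.

**Proposition 2 (Entropy and distance bounds).** *If $\mathbf P$ is reversible with respect to a positive measure $\pi$, then*

$$
S_v\le\sum_uw_v(u)\log\frac{w_v(v)\,\pi(u)}{w_v(u)\,\pi(v)}.
$$

*For simple random walk with degrees at most $\Delta$, and $m\ge2$,*

$$
S_v\le\min\{H_v+\log\Delta,\ \bar R_v\log(2\Delta)\}.
$$

**Corollary 1 (Depth from range).** *Consider simple random walk with degrees at most $\Delta$, and $m\ge2$. If $R\ge1$ and $\bar R_v\le R$ for all $v$, then (1) can be computed to uniform error $\varepsilon\le\frac12$ at depth*

$$
O\Big(\sqrt{mR\log(2\Delta)}\,\log\frac1\varepsilon\Big).
$$

*On a bounded-degree graph of walk dimension $d_w$, the depth at fixed accuracy is $O\big(R_q^{(d_w+1)/2}\big)$ for each fixed $q\in(0,1)$.*

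Acceleration is therefore possible whenever the range is of smaller order than the walk length. No bound on volume growth is required beyond bounded degree.

### 3.3 Why short routes need not reduce depth

Proposition 1 rests on limited support: the network cannot reach the relevant inputs. The next bound holds even when the receptive field covers the whole graph.

**Theorem 2 (Lower bound for all message-passing networks).** *There is an absolute constant $C$ with the following property. Whenever $m\ge2$ and $C\log m\le R\le m$, there is a finite 21-regular graph of diameter at most $R$ on which every network computing restart diffusion for simple random walk, with uniform error below $\frac12$, has depth at least $\sqrt{mR}/C$.*

The graph contains two copies of a long branching route, with opposite signals at their far ends. Shortcuts make the diameter small, but the walk rarely takes them. They deliver identical messages to the two copies, so a node can learn which signal is its own only along the long route.

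### 3.4 A linear target can benefit from a nonlinear network

**Theorem 3 (Three exponents on one diffusive graph).** *There is a connected, infinite, 21-regular, diffusive graph on which the following holds. Consider restart diffusion for simple random walk, with uniform error at most $\frac14$, as $m\to\infty$.*

*(a) The least support radius of any map attaining this error is $R=\Theta(\sqrt m)$.*

*(b) The least depth of a message-passing network attaining it is $\Theta(R^{3/2})$. Recurrence (3) achieves this order.*

*(c) The least degree of a polynomial filter $p(\mathbf P)$ attaining it is $\Theta(R^2)$.*

Part (c) allows arbitrary signed coefficients, so it does not depend on the choice of basis. On this graph, a Chebyshev filter reaches any fixed spectral-norm accuracy at degree $O(R)$. In uniform error, however, no polynomial improves on plain averaging by more than a constant factor.

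## 4 Related Work

Restart propagation and implicit GNNs define predictions through equilibria (Klicpera et al., 2019; Gu et al., 2020). Liu et al. (2022) connect their range to contraction. The closest work is Bianchi (2026), from which we take the range measures, the transport assumption, and the question of update cost. Ravi (2026) studies depth on power grids through condition numbers and support bounds.

The momentum step in (3) is classical (Golub and Varga, 1961; Polyak, 1964). Its spectral analysis underlies accelerated graph propagation (Yang et al., 2024) and accelerated policy evaluation (Goyal and Grand-Clément, 2019; Akian et al., 2022). Lee and Ryu (2023) study sup-norm rates without reversibility. On an unweighted undirected graph with $n$ nodes, the Chebyshev expansion of $\mathbf P^t$ gives fixed uniform accuracy for linear diffusion at depth $O(\sqrt{m\log n})$ (Carne, 1985; Sachdeva and Vishnoi, 2014). Our bound recovers this order, replaces $\log n$ by a local quantity, and covers nonlinear equilibria. Zhou (2026) uses stages of box-constrained accelerated corrections for local PageRank. That work bounds sequential work for one seed, whereas we bound rounds for arbitrary bounded inputs.

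Friction driven by kinetic energy appears in Karoni et al. (2023), and coordinate-wise in Karoni et al. (2026). Monotone accumulators are familiar from AdaGrad (Duchi et al., 2011). To our knowledge, the coupled rule (3) and its node-wise guarantee are new. The square root of time multiplied by entropy also occurs as a limit on the speed of Markov chains (Varopoulos, 1985; Carne, 1985; Shiraishi et al., 2018). Proposition 2 is an entropy-production calculation of this type, expressed through the Green distance (see Blachère et al., 2008).

Loukas (2019) obtains depth lower bounds from limited width. Our lower bounds use the standard indistinguishability argument for anonymous networks. It is known that distinguishing two nodes can take many more rounds than the diameter (Dereniowski et al., 2014; see also Krebs and Verbitsky, 2014). Theorem 2 gives the tight cost when their diffusion values differ by a constant.

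## 5 Conclusions

For restart diffusion on bounded-degree graphs, with range at least logarithmic in the walk length, the worst-case depth needed for fixed accuracy at every node is the geometric mean of walk length and range. One adaptive friction variable per node attains it, and the same recurrence accelerates a class of nonlinear implicit layers.

Our constants are large and unoptimized, and we have not evaluated the recurrence experimentally. The guarantees concern outputs in exact arithmetic and do not control Jacobians or training. The graphs in Theorems 2 and 3 have exponentially large balls, so they describe worst-case behavior.

## References

- M. Akian, S. Gaubert, Z. Qu, O. Saadi (2022). Multiply accelerated value iteration for non-symmetric affine fixed point problems and application to Markov decision processes. *SIAM J. Matrix Anal. Appl.* 43.
- F. M. Bianchi (2026). Reachability is not enough: Diagnosing long-range behavior in GNNs. arXiv:2609.33674.
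- S. Blachère, P. Haïssinsky, P. Mathieu (2008). Asymptotic entropy and Green speed for random walks on countable groups. *Ann. Probab.* 36.
- T. K. Carne (1985). A transmutation formula for Markov chains. *Bull. Sci. Math.* 109.
- P. L. Combettes, J.-C. Pesquet (2020). Deep neural network structures solving variational inequalities. *Set-Valued Var. Anal.* 28.
- D. Dereniowski, A. Kosowski, D. Pająk (2014). Distinguishing views in symmetric networks: A tight lower bound. arXiv:1407.2511.
- J. Duchi, E. Hazan, Y. Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12.
- G. H. Golub, R. S. Varga (1961). Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numer. Math.* 3.
- V. Goyal, J. Grand-Clément (2019). A first-order approach to accelerated value iteration. arXiv:1905.09963.
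- F. Gu, H. Chang, W. Zhu, S. Sojoudi, L. El Ghaoui (2020). Implicit graph neural networks. *NeurIPS*.
- A. Karoni, B. Leimkuhler, G. Stoltz (2023). Friction-adaptive descent: A family of dynamics-based optimization methods. arXiv:2306.06738.
- A. Karoni, R. Rajpal, B. Leimkuhler, G. Stoltz (2026). Adaptive momentum and nonlinear damping for neural network training. arXiv:2602.00334.
- J. Klicpera, A. Bojchevski, S. Günnemann (2019). Predict then propagate: Graph neural networks meet personalized PageRank. *ICLR*.
- A. Krebs, O. Verbitsky (2014). Universal covers, color refinement, and two-variable counting logic: Lower bounds for the depth. arXiv:1407.3175.
- J. Lee, E. K. Ryu (2023). Accelerating value iteration with anchoring. arXiv:2305.16569.
- J. Liu, B. Hooi, K. Kawaguchi, X. Xiao (2022). MGNNI: Multiscale graph neural networks with implicit layers. *NeurIPS*.
- A. Loukas (2019). What graph neural networks cannot learn: Depth vs width. arXiv:1907.03199.
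- B. T. Polyak (1964). Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4.
- Ch. Pommerenke (1992). *Boundary Behaviour of Conformal Maps*. Springer.
- N. Ravi (2026). What sets the depth of a graph neural network on a power grid: Topology, line weights and their arrangement. arXiv:2612.00581.
- S. Sachdeva, N. K. Vishnoi (2014). Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.* 9.
- N. Shiraishi, K. Funo, K. Saito (2018). Speed limit for classical stochastic processes. *Phys. Rev. Lett.* 121.
- N. Th. Varopoulos (1985). Long range estimates for Markov chains. *Bull. Sci. Math.* 109.
- Y. Yang, R.-H. Li, M. Liao, L. Lin, G. Wang (2024). Scaling up graph propagation computation on large graphs: A local Chebyshev approximation approach. arXiv:2412.10789.
- B. Zhou (2026). Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918.

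## A Theoretical Results and Proofs

### A.1 Identities under the influence weights

Fix a node $v$. Write $w=w_v$, $\langle g\rangle=\sum_uw(u)g(u)$, and $h=S_v/m$. By the definition of $w$, every bounded scalar function $g$ satisfies

$$
\langle(\mathbf I-\beta\mathbf P)g\rangle=g(v)/m. \tag{5}
$$

For a bounded vector field $f$, put

$$
\mathcal Af(u)=\frac{f(u)}m+\beta\sum_zP_{uz}\big(f(u)-\mathbf Wf(z)\big),
$$

so that $\Lambda y=y-\mathcal Ay+x/m$. The form $\omega(a,b)=|a|^2+|b|^2-2a\cdot\mathbf Wb$ appearing in $\Gamma$ satisfies

$$
|a-\mathbf Wb|^2\le\omega(a,b)\le2|a|^2+2|b|^2.
$$

Expansion gives $2f\cdot\mathcal Af=\Gamma f+(\mathbf I-\beta\mathbf P)|f|^2$. Jensen's inequality and (5) therefore give, respectively,

$$
|\mathcal Af|^2\le\Gamma f,\qquad 2m\langle f\cdot\mathcal Af\rangle=|f(v)|^2+m\langle\Gamma f\rangle. \tag{6}
$$

Let $\nu_0(u,z)=\min\{\nu(u,z),\nu(z,u)\}$. Split $\langle g\cdot\mathcal Af\rangle=\mathcal E(g,f)+\mathcal J(g,f)$, where

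$$
\begin{aligned}
\mathcal E(g,f)&=\frac{\langle g\cdot f\rangle}m+\sum_{u,z}\nu_0(u,z)\,g(u)\cdot\big(f(u)-\mathbf Wf(z)\big),\\
\mathcal J(g,f)&=\sum_{u,z}\big(\nu(u,z)-\nu(z,u)\big)_+\,g(u)\cdot\big(f(u)-\mathbf Wf(z)\big).
\end{aligned}
$$

Because $\nu_0$ and $\mathbf W$ are symmetric, so is $\mathcal E$, and

$$
\mathcal E(f,f)=\frac{\langle|f|^2\rangle}m+\frac12\sum_{u,z}\nu_0(u,z)\,\omega\big(f(u),f(z)\big).
$$

Both marginals of $\nu_0$ are at most $\beta w$. Hence

$$
0\le\mathcal E(f,f)\le\min\{\langle\Gamma f\rangle,\ 2\langle|f|^2\rangle\}. \tag{7}
$$

Define $\zeta\ge0$ by

$$
\zeta(u)^2=\beta\sum_{z:\ \nu(u,z)>0}P_{uz}\Big(1-\frac{\nu(z,u)}{\nu(u,z)}\Big)_+^2 .
$$

Cauchy–Schwarz in $z$ and definition (2) give

$$
|\mathcal J(g,f)|\le\big\langle\zeta\,|g|\sqrt{\Gamma f}\big\rangle,\qquad\langle\zeta^2\rangle=h. \tag{8}
$$

### A.2 Error reduction in one stage

Equation (1) says that $g^\star=x/m-\mathcal Ay^\star$ is a subgradient of $\phi$ at $y^\star$, node by node. Thus

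$$
\psi(y)=\phi(y)-\phi(y^\star)-g^\star\cdot(y-y^\star)\ge0.
$$

With $e=y-y^\star$, define the convex error functional

$$
\mathcal N_v(y)=|e(v)|^2+m\big\langle\Gamma e+2\psi(y)\big\rangle=2m\big\langle e\cdot\mathcal Ae+\psi(y)\big\rangle.
$$

**Lemma 1 (One stage).** *Suppose that $|y_0-y^\star|\le\rho$ and $\phi(y_0)<\infty$ at every node, that $\mathcal N_v(y_0)\le2\rho^2$, and that $0<c\le1/200$. Then*

$$
\mathcal N_v(\bar y)\le400\rho^2\Big(c+\frac{m(1+S_v)}{c^2T^2}\Big).
$$

*Proof.* Replace $y,x,\phi$ by $y/\rho$, $x/\rho$, $\rho^{-2}\phi(\rho\,\cdot)$. The argument does not use the bound on $x$, so we may assume $\rho=1$. Write

$$
e_t=y_t-y^\star,\qquad s_t=y_{t+1}-y_t,\qquad\delta_t=s_t+s_{t-1}=y_{t+1}-y_{t-1}.
$$

Then $s_{-1}=0$ and $|e_t|\le2$. Each $\gamma_t$ is bounded on $\mathcal V$, and $\alpha\le\gamma_t\le\widehat\gamma_t\le\gamma_{t+1}$. All sums over $t$ run from $0$ to $T-1$. Set

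$$
D=\sum_t\widehat\gamma_t|\delta_t|^2,\qquad M=\langle\gamma_T\rangle,\qquad U=\frac1m\sum_t\mathcal N_v(y_t),\qquad B=\frac{1+S_v}{c\alpha m}.
$$

The hypothesis gives $\langle\Gamma e_0+2\psi(y_0)\rangle\le2/m$.

*Step 1: consequences of the updates.* Summing the increments of the friction gives

$$
\gamma_T=\alpha+c\sum_t\Gamma(y_t-y_0)+D/\alpha. \tag{9}
$$

In particular, $\sum_t|\delta_t|^2\le D/\alpha\le\gamma_T$. By Cauchy–Schwarz,

$$
\sqrt{\gamma_{t+1}}=\sqrt{\big(\gamma_t+c\,\Gamma(y_t-y_0)\big)\big(1+|\delta_t|^2/\alpha\big)}\ge\sqrt{\gamma_t}+\sqrt{c/\alpha}\;|\delta_t|\sqrt{\Gamma(y_t-y_0)}.
$$

Therefore, at every node,

$$
\sum_t|\delta_t|\sqrt{\Gamma(y_t-y_0)}\le\sqrt{\alpha\gamma_T/c}. \tag{10}
$$

The definition of $\xi_t$ gives

$$
(1+\widehat\gamma_t)(y_{t+1}-\xi_t)=s_t-s_{t-1}+\widehat\gamma_t\delta_t+\mathcal Ae_t-g^\star.
$$

So the optimality condition for $y_{t+1}$ states that, for all $y$ with $|y-y_0|\le1$,

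$$
\big(s_t-s_{t-1}+\widehat\gamma_t\delta_t+\mathcal Ae_t\big)\cdot(y_{t+1}-y)+\psi(y_{t+1})-\psi(y)\le0. \tag{11}
$$

*Step 2: the dissipated energy.* Take $y=y_{t-1}$ in (11), sum over $t$, and average. The terms $|s_t|^2-|s_{t-1}|^2$ and the $\psi$ terms telescope, leaving

$$
\langle|s_{T-1}|^2\rangle+\langle D\rangle+\sum_t\mathcal E(\delta_t,e_t)+\sum_t\mathcal J(\delta_t,e_t)\le2\langle\psi(y_0)\rangle.
$$

The symmetric part also telescopes. Using $\mathcal E(f,g)\ge-\frac14\mathcal E(f-g,f-g)$ and (7),

$$
\sum_t\mathcal E(\delta_t,e_t)=\mathcal E(e_T,e_{T-1})-\mathcal E(e_0,e_0)\ge-\tfrac12\langle|s_{T-1}|^2\rangle-\langle\Gamma e_0\rangle.
$$

For the other part, write $e_t=e_0+(y_t-y_0)$. The field $\sum_t\delta_t=y_T+y_{T-1}-2y_0$ has norm at most 2. By (8), (10), and Cauchy–Schwarz,

$$
\Big|\sum_t\mathcal J(\delta_t,e_t)\Big|\le2\sqrt{h\langle\Gamma e_0\rangle}+\sqrt{h\alpha M/c}\le h+\langle\Gamma e_0\rangle+\frac hc+\frac{\alpha M}4.
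$$

Combining these estimates gives

$$
\tfrac12\langle|s_{T-1}|^2\rangle+\langle D\rangle\le\frac4m+\frac{2h}c+\frac{\alpha M}4\le\alpha\Big(4B+\frac M4\Big). \tag{12}
$$

*Step 3: the accumulated error.* Take $y=y^\star$ in (11), so that $y_{t+1}-y=e_{t+1}$. The three products satisfy

$$
\begin{aligned}
(s_t-s_{t-1})\cdot e_{t+1}&=s_t\cdot e_{t+1}-s_{t-1}\cdot e_t-s_{t-1}\cdot s_t,\\
\delta_t\cdot e_{t+1}&\ge n_{t+1}-n_t,\qquad n_t:=\tfrac12\big(|e_t|^2+|e_{t-1}|^2\big)\in[0,4],\\
e_{t+1}\cdot\mathcal Ae_t&\ge e_t\cdot\mathcal Ae_t-\tfrac13\Gamma e_t-\tfrac34|s_t|^2.
\end{aligned}
$$

The last line uses $|\mathcal Ae_t|^2\le\Gamma e_t$. Since $\widehat\gamma_t$ is nondecreasing, summation by parts gives $\sum_t\widehat\gamma_t(n_{t+1}-n_t)\ge-4\gamma_T$. Also,

$$
s_{t-1}\cdot s_t+\tfrac34|s_t|^2=\delta_t\cdot s_t-\tfrac14|s_t|^2\le|\delta_t|^2.
$$

Summing over $t$ and using $\sum_t|\delta_t|^2\le\gamma_T$, we obtain at every node

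$$
\sum_t\Big(e_t\cdot\mathcal Ae_t-\tfrac13\Gamma e_t+\psi(y_{t+1})\Big)\le5\gamma_T+2|s_{T-1}|.
$$

By (6), $\langle e_t\cdot\mathcal Ae_t-\frac13\Gamma e_t\rangle=|e_t(v)|^2/(2m)+\frac16\langle\Gamma e_t\rangle$. Averaging and adding $\langle\psi(y_0)\rangle\le1/m$ gives

$$
U/6\le5M+2\langle|s_{T-1}|\rangle+1/m<\infty.
$$

We have $2|s_{T-1}|\le2\alpha+|s_{T-1}|^2/(2\alpha)$ and $1/m\le\sqrt{\alpha B}\le(\alpha+B)/2$. With (12), these yield

$$
U\le\tfrac{63}2M+15\alpha+27B. \tag{13}
$$

*Step 4: closing the estimates.* Average (9). Use (12), $\Gamma(y_t-y_0)\le2\Gamma e_t+2\Gamma e_0$, and $\alpha=cT/m$ to obtain

$$
\tfrac34M\le5\alpha+4B+2cU.
$$

Substitution in (13) gives $U\le84cU+225\alpha+195B$. Since $84c\le0.42$, it follows that $U\le400(\alpha+B)$. By convexity, $\mathcal N_v(\bar y)\le mU/T$, which is the stated bound. ∎

### A.3 Proof of Theorem 1

At $y=0$, we have

$$
e\cdot\mathcal Ae+\psi(0)=y^\star\cdot x/m-\phi(y^\star)\le1/m.
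$$

Thus $\mathcal N_v(0)\le2$ for every $v$, and Lemma 1 applies with $\rho=1$. When $T\ge c^{-3/2}\sqrt{m(1+S_v)}$, its bound is at most $800c\rho^2$. Since $|\bar y(v)-y^\star(v)|^2\le\mathcal N_v(\bar y)$, this proves (a).

In (b), a stage satisfying the hypotheses at every node returns $\mathcal N_v(\bar y)\le\rho^2/4$ at every node. Consequently $|\bar y-y^\star|\le\rho/2$ everywhere and $\mathcal N_v(\bar y)\le2(\rho/2)^2$. By convexity, $\phi(\bar y)<\infty$. The hypotheses therefore hold for the next stage, and induction completes the proof. ∎

### A.4 Proof of Proposition 1

Let $b=\sqrt{S/m}$, so that $2/m\le b^2\le\frac12$. By continuity, there is $a\in(0,b]$ with

$$
\frac1m=\frac{ab}{1+(1-a)(1-b)}.
$$

Then $a\le2/\sqrt{mS}$. Let the walk step right with probability $p$ and left with probability $1-p$, where $p/(1-p)=(1-a)/(1-b)$.

The equation $r=\beta(p+(1-p)r^2)$ has roots $1-a$ and $1/(1-b)$. The row $w_0$ is the unique summable solution of $w_0(\mathbf I-\beta\mathbf P)=(1-\beta)\mathbf 1_{\{0\}}$. Hence $w_0(u)/w_0(0)$ equals $(1-a)^u$ for $u\ge0$ and $(1-b)^{|u|}$ for $u\le0$.

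The ratio of inward to outward flow is $1-b$ on edges to the right of zero and $1-a$ on edges to the left. So $S_0\le mb^2=S$, and the same holds at every node by translation.

The influence of $\{u>T\}$ is at least $\frac12(1-a)^{T+1}\ge\frac12e^{-2a(T+1)}$, since $a\le1/\sqrt2$. A depth-$T$ network gives the same output at zero for the two inputs $\pm\mathbf 1_{\{u>T\}}$. Its error is therefore at least this influence. Rearranging proves the claim. ∎

### A.5 Proofs of Proposition 2 and Corollary 1

*Proof of Proposition 2.* Restrict to the nodes reachable from $v$, and let $\tau_v$ be the hitting time of $v$. Reversibility and the strong Markov property give

$$
f(u):=\log\frac{w(v)\,\pi(u)}{w(u)\,\pi(v)}=-\log\mathbb E_u\beta^{\tau_v}\ge0.
$$

On edges with positive flow, $\nu(u,z)/\nu(z,u)=e^{f(z)-f(u)}$. Apply (5) to $f_K=\min\{f,K\}$, which vanishes at $v$. The symmetric part of $\nu$ cancels, giving

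$$
\sum_{u,z}\big(\nu(u,z)-\nu(z,u)\big)_+\big(f_K(z)-f_K(u)\big)=\langle f_K\rangle/m.
$$

Each term is nonnegative and nondecreasing in $K$. Let $K\to\infty$ and use $\log r\ge1-1/r$. This gives $S_v\le\langle f\rangle$, the first claim.

For simple random walk, $\pi$ is the degree, so $f(u)\le\log\Delta-\log w(u)$. Following a shortest path to $v$ also gives $f(u)\le d(u,v)\log(\Delta/\beta)$, and $\beta\ge\frac12$. Averaging these two bounds proves the second claim. ∎

*Proof of Corollary 1.* The first statement follows from Theorem 1 and Proposition 2. For the second, it suffices to show $\bar R_v=O(m^{1/d_w})$ uniformly in $v$.

Put $k=\lfloor m\rfloor$. There is $r=O(m^{1/d_w})$, with $r\ge1$, such that $\Pr_u(d(u,Z_t)>r)\le\frac14$ for all $u$ and $t\le k$. If the walk leaves the ball of radius $2r$ about $u$ by time $k$, then with conditional probability at least $\frac34$ it has $d(u,Z_k)>r$. Such an exit therefore has probability at most $\frac13$. Iterating at successive exits gives

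$$
\Pr_u\Big(\max_{t\le k}d(u,Z_t)>j(2r+1)\Big)\le3^{-j}.
$$

The expected maximal displacement in $k$ steps is thus at most $\frac92r$. The independent stopping time has mean $m-1\le k$, so it meets at most two blocks of $k$ steps in expectation. Hence $\bar R_v\le9r$. ∎

### A.6 Twin sheets and the proof of Theorem 2

**Making a graph regular.** Let $\mathcal G_0$ be a connected graph with degrees at most 14, distance $d_0$, and combinatorial Laplacian $\mathbf L$. Let $\mathsf C$ be $\mathbb Z$ or $\mathbb Z_3$. List the nonzero elements of $\mathbb Z_2^5$ as $g_1,g_2,\dots$, beginning with a basis. On $\mathcal V(\mathcal G_0)\times\mathsf C\times\mathbb Z_2^5$, join $(u,j,g)$ to

- $(z,j,g)$ for every neighbor $z$ of $u$;
- $(u,j\pm1,g)$;
- $(u,j,g+g_i)$ for $1\le i\le19-\deg u$.

The resulting graph $\mathcal G$ is simple, connected, and 21-regular. Its distance is at most $d_0$ plus the distance in $\mathsf C$ plus 5. On functions of $u$ alone, its simple random walk acts as $\mathbf P_0=\mathbf I-\mathbf L/21$.

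**Twin sheets.** Let $\mathsf T_{k,\ell}$ be the complete binary tree of depth $k$ with each edge replaced by a path of length $\ell$. Call the original vertices *junctions*. Let $\mathsf Q$ be a finite connected graph with a marked vertex $0$.

We say that $\mathcal G_0$ has *twin sheets* of type $(k,\ell,\mathsf Q)$ if it contains two disjoint, nonadjacent, induced copies of the Cartesian product $\mathsf T_{k,\ell}\square\mathsf Q$ with two properties. Only vertices with second coordinate $0$ have neighbors outside their copy, and corresponding vertices have the same outside neighbors.

**Lemma 2 (Twin sheets force depth).** *Suppose $\mathcal G_0$ has twin sheets with $k\ge12$, $m\ge700k\ell^2$, and $|\mathsf Q|\ge8m$. Then every network on $\mathcal G$ of depth $T<k\ell/2$ has uniform error at least $\frac12$ for restart diffusion.*

*Proof.* The *level* of a sheet vertex is the distance of its tree coordinate from the root. At levels at least $k\ell/2$, set $x=1$ in the first sheet and $x=-1$ in the second. Set $x=0$ elsewhere, and lift $x$ to $\mathcal G$. Swapping the sheets is an automorphism of $\mathcal G$ that negates $x$, and hence negates $y^\star$.

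After $t$ layers, corresponding vertices of level below $k\ell/2-t$ have equal states. This follows by induction, since their neighbors either coincide or form corresponding pairs at most one level higher. So corresponding vertices of level zero have equal outputs. It remains to find one such vertex with $y^\star\ge\frac12$.

First consider the walk on $\mathsf T_{k,\ell}$ alone, with probability $1/21$ for each incident edge and the remaining probability of staying put. Call its matrix $\mathbf P_{\mathsf T}$. There are $c_j=2^{\lfloor j/\ell\rfloor+1}$ edges between levels $j$ and $j+1$, and at most $2\ell c_j$ vertices of level at most $j$. The tree has at least $\ell2^k$ vertices. The set $\mathsf U$ of vertices of level below $k\ell/2$ therefore has density $\eta\le4\cdot2^{-k/2}\le\frac1{16}$.

The function $\eta-\mathbf 1_{\mathsf U}$ has mean zero, so $(\mathbf P_{\mathsf T}-\mathbf I)V=\eta-\mathbf 1_{\mathsf U}$ has a solution $V$ depending only on the level. Summing this equation over levels at most $j$ gives $|V_{j+1}-V_j|\le42\ell$. Thus $V$ has oscillation at most $42k\ell^2$. Applying (5) to this walk from the root gives

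$$
\Pr(\text{endpoint in }\mathsf U)\le\eta+\frac{42k\ell^2}{m-1}\le\frac18.
$$

Now start the $\mathbf P_0$-walk at level zero of the first sheet, with uniform $\mathsf Q$-coordinate. Couple it with the walk on an isolated sheet. The two agree until a step is taken from a vertex with $\mathsf Q$-coordinate $0$. In the isolated sheet this coordinate remains uniform, so the coupling fails before stopping with probability at most $m/|\mathsf Q|\le\frac18$.

The endpoint therefore has $x=1$ with probability at least $\frac34$. The average of $y^\star$ over these starting vertices is at least $\frac12$, as required. ∎

*Proof of Theorem 2.* Take $k=\lfloor R/700\rfloor$ and $\ell=\lfloor\sqrt{m/(700k)}\rfloor$. For large $C$ we have $k\ge12$, and $R\le m$ gives $\ell\ge1$. Let $\mathsf Q$ be the smallest complete binary tree with at least $8m$ vertices, marked at its root.

Form two sheets and add the smallest complete binary tree with at least $|\mathsf T_{k,\ell}|$ leaves. For each $s\in\mathsf T_{k,\ell}$, join a distinct leaf to $(s,0)$ in both sheets. Make this graph regular with $\mathsf C=\mathbb Z_3$. Its diameter is at most $2k+O(\log m)$, which is at most $R$ for large $C$. Lemma 2 gives depth at least $k\ell/2=\Omega(\sqrt{mR})$. ∎

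### A.7 Proof of Theorem 3

**Construction.** Begin with an infinite path $o_3,o_4,\dots$. Join $o_n$ to the root of an infinite binary tree $\mathsf B_n$ and to the root of a complete binary tree $\mathsf F_n$ of depth $n^2$. Call the resulting tree the *spine*. Add the following pieces.

- Attach an infinite path, called a *tail*, to every spine vertex.
- Identify every vertex of $\mathsf B_n$ with the origin of its own torus $\mathbb Z_n^2$.
- For each $n$, add two sheets $\mathsf T_{n^2,n}\square\mathbb Z_n^5$. Each vertex $b$ of $\mathsf F_n$ corresponds to a junction; join it to $(b,0)$ in both sheets.

This graph $\mathcal G_0$ has degrees at most 14. Let $\mathcal G$ be its regular version with $\mathsf C=\mathbb Z$.

**Lemma 3 (Diffusivity).** *The graph $\mathcal G$ has walk dimension 2.*

*Proof.* The central limit theorem for the $\mathbb Z$-coordinate gives the lower quantile bounds. For the upper bounds, Markov's inequality reduces the claim to

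$$
\mathbb E\,d_0(X_0,X_t)=O(\sqrt t) \tag{14}
$$

for the $\mathbf P_0$-walk $X$, uniformly in its start.

We repeatedly use one observation. A process that starts at zero and has conditional mean increments at most a constant has expectation $O(t)$ at any stopping time bounded by $t$. This applies to squared displacement along a path or in a cyclic coordinate.

*Visits to the spine.* Let $J$ be the height along a tail, with $J=0$ off the tails. Then $(\mathbf P_0-\mathbf I)J$ equals $1/21$ on the spine and zero elsewhere, while $(\mathbf P_0-\mathbf I)J^2\le1$. For a start on the spine, the expected number of spine visits before time $t$ is therefore $21\,\mathbb EJ(X_t)=O(\sqrt t)$.

*Motion within sheets.* During a stay in a sheet, the *anchor* is the last junction visited by the tree coordinate, if there is one. A *crossing* is a change from one anchor to another. Give each crossing in a sheet of index $n$ the weight $n^2$. Let $Y_t$ be the total weight of completed crossings plus the squared tree distance to the current anchor, taken as zero when there is none.

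Completing a crossing transfers $n^2$ from the second term to the first. Sheets are entered and left only at junctions. Hence the conditional mean increments of $Y_t$ are at most $3/21$, and

$$
\mathbb EY_t\le t. \tag{15}
$$

*A start on the spine.* Define the *foot* of the walk as its position when it is on the spine, the attachment vertex when it is in a tail or torus, and the spine vertex corresponding to its anchor when it is in a sheet.

The distance from $X_t$ to its foot has expectation $O(\sqrt t)$. This follows from (15), the bound on $J^2$, and the observation applied to the sum of squared cyclic coordinates, extended by zero outside the tori and sheets.

The foot moves by one spine edge at each spine step or crossing, and otherwise stays fixed. Contract to its root every $\mathsf F_n$ with $n^2<\sqrt t$. These subtrees are pendant in the spine, so this reduces spine distances by at most $2\sqrt t$. By (15), the expected number of crossings in the remaining sheets is at most $\sqrt t$. Together with the bound on spine visits, this proves (14) for a start on the spine.

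*Other starts.* By the strong Markov property, it remains to bound the displacement up to $t\wedge\tau$, where $\tau$ is the hitting time of the spine. For tails and tori, the observation applies directly. In a sheet of index $n$, let $K$ count the crossings up to $t\wedge\tau$. Then $\mathbb EK\le t/n^2$.

If $t\ge n^2$, a route through $\mathsf F_n$ bounds the displacement by $O(n)+\min\{K,2n^2\}$. Its expectation is $O(\sqrt t)$, because $\min\{t/n^2,2n^2\}\le\sqrt{2t}$.

If $t<n^2$, use a route within the sheet. Up to one final edge, its length is bounded by the sum of the cyclic displacement, the tree displacement before the first junction, $nK$, and the distance to the anchor. Each has expectation $O(\sqrt t)$. This proves (14). ∎

The polynomial lower bound comes from bounded eigenfunctions with nonreal eigenvalues. Such eigenfunctions are classical on regular trees, where the walk is ballistic. Here the tails make the walk diffusive, while the tori preserve these eigenfunctions. For $r>0$, define

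$$
\mathcal K_r=\big\{a+ib:\ |a-r|^{11/10}+|b|^{11/10}\le r^{11/10}\big\}.
$$

**Lemma 4 (Bounded eigenfunctions).** *For sufficiently small $r$, every $\lambda\in\mathcal K_r$ admits a nonzero bounded complex solution of $\mathbf Lf=\lambda f$ on $\mathcal G_0$.*

*Proof.* For $\lambda=0$, take a constant. For $\lambda=a+ib\in\mathcal K_r\setminus\{0\}$, we have $0<a\le2r$, and convexity gives $|b|^{11/10}\le\frac{11}{10}r^{1/10}a$. Hence

$$
|\lambda|^{11/10}\le a^{11/10}+|b|^{11/10}\le3r^{1/10}\operatorname{Re}\lambda. \tag{16}
$$

Choose $n=\lceil|\lambda|^{-3/10}\rceil$. For small $r$, we have $n\ge3$ and $n^3|\lambda|\le\frac12$.

On a tail, the function $j\mapsto\chi^j$ solves the eigenvalue equation away from the base if $(1-\chi)^2=-\lambda\chi$. The two roots have product one, so we can choose $|\chi|\le1$. Then $|1-\chi|\le|\lambda|^{1/2}$.

On $\mathbb Z_n^2$, let $\mathbf G$ be the inverse of the Laplacian with zero boundary value at the origin. Its entries are nonnegative and bounded by the largest effective resistance to the origin, which is at most $n$. Its row sums are thus at most $n^3$. Put $\theta(0)=1$, and $\theta=(\mathbf I-\lambda\mathbf G)^{-1}\mathbf 1$ elsewhere. This function solves the eigenvalue equation away from the origin, and $|\theta-1|\le2n^3|\lambda|$. Since the torus Laplacian of $\theta$ sums to zero, its value at the origin is $-\lambda\sum_{u\ne0}\theta(u)$.

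In one of the two subtrees below the root of $\mathsf B_n$, assign a value $f_j$ to the vertices at depth $j$, with $f_0=0$ at the root and $f_1=1$. Extend to their tails and tori by the corresponding multiples of the two solutions above. The eigenvalue equation at these vertices becomes

$$
3f_j-f_{j-1}-2f_{j+1}=\kappa f_j,\qquad
\kappa=\lambda\sum_u\theta(u)-(1-\chi)=n^2\big(\lambda+O(|\lambda|^{11/10})\big).
$$

Define $f_j$ by this recurrence. Here $|\kappa|=O(|\lambda|^{2/5})$ is small, so the characteristic roots are $\frac12+O(|\kappa|)$ and $1-\kappa+O(|\kappa|^2)$. Since $|\kappa|^2=n^2O(|\lambda|^{7/5})$, the second root has squared modulus

$$
1-n^2\big(2\operatorname{Re}\lambda+O(|\lambda|^{11/10})\big).
$$

By (16), this is below one for small $r$. Thus $(f_j)$ is bounded.

Use the negative of this function on the other subtree and its attachments, and zero everywhere else. The two contributions cancel at the root, so the equation holds on all of $\mathcal G_0$. ∎

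*Proof of Theorem 3.* (a) The best worst-case error at $v$ of a map that reads only a ball about $v$ equals the $w_v$-mass outside that ball. Truncating the row attains this error, and the inputs equal to $\pm1$ outside the ball and zero inside show that it is necessary. Hence $R=\sup_vR_{3/4}(v)$, which is $\Theta(\sqrt m)$ by Lemma 3.

(b) Corollary 1 and Lemma 3 give depth $O(m^{3/4})$. For the lower bound, take $n=\lfloor(m/700)^{1/4}\rfloor$. For large $m$, the sheets of type $(n^2,n,\mathbb Z_n^5)$ satisfy Lemma 2. The depth is therefore at least $n^3/2=\Omega(m^{3/4})$.

(c) Plain iteration gives degree $O(m)$. Conversely, suppose $p$ has degree at most $T$, with $T\ge1$, and that $p(\mathbf P)$ has uniform error at most $\frac14$. Every row of $p(\mathbf P)-\mathbf R_\beta$ then has $\ell_1$-norm at most $\frac14$. Write $\widetilde p(\lambda)=p(1-\lambda/21)$ and fix $r$ as in Lemma 4. Lifting its eigenfunctions to $\mathcal G$ gives

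$$
\Big|\widetilde p(\lambda)-\frac1{1+(m-1)\lambda/21}\Big|\le\frac14\qquad(\lambda\in\mathcal K_r).
$$

In particular, $|\widetilde p|\le\frac54$ on $\mathcal K_r$ and $|\widetilde p(0)|\ge\frac34$. For large $m$, the point $\lambda_m=63/(m-1)$ lies in $[0,2r]\subset\mathcal K_r$, and $|\widetilde p(\lambda_m)|\le\frac12$.

We finish with the classical argument for Bernstein's inequality on a smooth domain. A conformal map from the disk onto a Jordan domain with Dini-smooth boundary has a derivative that extends continuously and without zeros to the closed disk (Pommerenke, 1992, Theorem 3.5). The boundary of $\mathcal K_r$ is $C^{1,1/10}$, hence Dini-smooth. Apply this theorem after an inversion about an interior point. The conformal map $\Phi$ from the exterior of $\mathcal K_r$ to the exterior of the unit disk, fixing infinity, then satisfies

$$
|\Phi(\lambda)|\le1+C\operatorname{dist}(\lambda,\mathcal K_r),
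$$

where $C$ depends only on $r$. The maximum principle for $\widetilde p/\Phi^T$ gives $|\widetilde p|\le\frac54e^C$ within distance $1/T$ of $\mathcal K_r$. Cauchy's estimate gives $|\widetilde p\,'|\le\frac54e^CT$ on $\mathcal K_r$. Therefore

$$
\frac14\le|\widetilde p(0)-\widetilde p(\lambda_m)|\le\frac54e^C\,\frac{63\,T}{m-1},
$$

and $T=\Omega(m)=\Omega(R^2)$. ∎
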